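# The Radius of Stability of Global Error Bounds for Convex Functions on Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a proper lower semicontinuous convex function $f$ on a Banach space can be perturbed before its global error bound stops being uniform. The radius is the smaller of two primal quantities: a uniform slope of $f$ at the boundary of the solution set, and the absolute value of $\liminf_{\|x\|\to\infty}f(x)/\|x\|$. It is the same for linear perturbations, for Lipschitz perturbations preserving convexity, and for a larger class in which the constraints of a system vary independently. For continuous functions in dimension at least two, we also compute the distance to the convex functions having no global error bound. We then answer a question of Wei, Théra and Yao by identifying a type of stability characterized by their boundary condition alone. As an application, we obtain the exact radius of stability of Hoffman's constants for semi-infinite linear systems.

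## 1 Introduction

This paper is about the size of the perturbations that a global error bound can withstand. Let $X$ be a Banach space, let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, and suppose that $S_f:=\{x: f(x)\le 0\}$ is nonempty. A *global error bound* for $f$ is an inequality
$$c\,d(x,S_f)\le [f(x)]_+\qquad\forall x\in X$$
with $c>0$, where $[t]_+:=\max\{t,0\}$. The best constant is the modulus
$$\mathbf{Er}(f):=\inf_{f(x)>0}\frac{f(x)}{d(x,S_f)}.$$

Such inequalities go back to Hoffman [8] for linear systems and to Robinson [13] for convex ones. Luo and Tseng [11] characterized the finite linear systems whose Hoffman constants are uniform under small changes of the data; see also Azé and Corvellec [2]. For convex systems, Deng [4] tied this uniformity to two situations: a bounded solution set with a Slater point, and a Slater point for the recession system. Subdifferential criteria for stability were given by Ngai, Kruger and Théra [10, 12].

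In the spirit of the radius theorems of [5], Kruger, López and Théra [9, Theorem 2.2] found the exact radius of *local* error bounds. For *global* error bounds they obtained lower and upper estimates [9, Theorem 3.2], for families of perturbations whose definition involves the subdifferentials of $f$ inside $S_f$. Recent directional-derivative criteria for the error bounds of a fixed function can be found in [7].

The work closest to ours is that of Wei, Théra and Yao [14, 15, 16]. Let $f$ be convex, assume
$$\emptyset\ne\operatorname{bdry}(S_f)\subseteq f^{-1}(0),\tag{H}$$
and put
$$\gamma_f(x):=\inf_{\|h\|=1}d^+f(x,h),\qquad \tau(f):=\inf_{a\in\operatorname{bdry}(S_f)}|\gamma_f(a)|,\tag{1.1}$$
where $d^+f$ is the directional derivative. Their main global result [16, Theorem 3.4] concerns the convex functions $g$ that vanish somewhere on $\operatorname{bdry}(S_f)$ and satisfy $\operatorname{Lip}(f-g)<\varepsilon$. It states that $\mathbf{Er}(g)$ is bounded away from zero on this family for *some* $\varepsilon>0$ if and only if two conditions hold. The first is $\tau(f)>0$. The second is a qualification condition on all sequences $(z_k,x_k)\in\operatorname{int}(S_f)\times\operatorname{bdry}(S_f)$ with $(f(z_k)-f(x_k))/\|z_k-x_k\|\to0$. In [16, Remark 3.2] they ask whether $\tau(f)>0$ alone characterizes some type of stability of global error bounds.

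We improve on this theorem in three ways, using the slope at infinity
$$\gamma_f(\infty):=\liminf_{\|x\|\to\infty}\frac{f(x)}{\|x\|}.$$

- We find the exact threshold for $\varepsilon$, in every Banach space, without (H), and for a larger class of perturbations (Theorem 3.1). Under (H), it equals $\min\{\tau(f),|\gamma_f(\infty)|\}$ if $\dim X<\infty$ or $S_f$ is unbounded. In all cases, the sequential qualification condition can be replaced by $\gamma_f(\infty)\neq0$ (Corollary 3.1).
- For continuous $f$ and $\dim X\ge2$, we show that $\min\{\tau(f),|\gamma_f(\infty)|\}$ is the distance from $f$ to the convex functions with no global error bound at all (Theorem 3.2). So if all nearby convex functions have global error bounds, then all sufficiently near ones share a constant.
- We answer the question above: $\tau(f)>0$ characterizes stability under Lipschitz perturbations, not necessarily preserving convexity, that are small in the Whitney sense. We also compute the worst-case modulus (Theorem 3.3).

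The main new tool is a Harnack-type inequality for the conjugate function (Proposition 3.1).

Section 2 collects notation and elementary estimates. Section 3 contains the main results. Section 4 applies them to Hoffman's constants, and shows that the criterion given in [16, Section 4] needs one additional index set.

## 2 Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space with dual $X^*$, and $\mathbb B_X$, $\mathbb B_{X^*}$ are the closed unit balls. We write $\operatorname{Lip}(p)$ for the Lipschitz constant of $p$, and $\Gamma_0(X)$ for the set of proper lower semicontinuous convex functions. Each $f\in\Gamma_0(X)$ has a continuous affine minorant, so it is bounded below on bounded sets and $\gamma_f(\infty)>-\infty$. Its conjugate is $f^*(x^*):=\sup_x(\langle x^*,x\rangle-f(x))$. We set $\inf\emptyset=+\infty$.

We use three classical results.

- *Ekeland's principle* [6]. Let $\psi$ be lower semicontinuous and bounded below on a closed set $E\subseteq X$, let $x\in E$ with $\psi(x)<\infty$, and let $k>0$. Then some $y\in E$ satisfies $\psi(y)+k\|y-x\|\le\psi(x)$ and $\psi(y)\le\psi(w)+k\|w-y\|$ for all $w\in E$.
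- *The sandwich form of the Hahn–Banach theorem.* If $f\in\Gamma_0(X)$ majorizes a continuous concave function $q:X\to\mathbb R$, then some continuous affine function lies between $q$ and $f$.
- *The Bessaga–Pełczyński selection principle* [1, Chapter 1]. A weakly null sequence of unit vectors has a basic subsequence $(u_k)$. In particular, there is a bounded sequence $(u_k^*)$ in $X^*$ with $\langle u_j^*,u_k\rangle=\delta_{jk}$.

Let $f\in\Gamma_0(X)$. Difference quotients of convex functions are monotone, so
$$\gamma_f(x)=\inf_{y\ne x}\frac{f(y)-f(x)}{\|y-x\|}\qquad(x\in\operatorname{dom}f).\tag{2.1}$$
For the same reason, for $a\in f^{-1}(0)$ and $r>0$,
$$\phi_f(a,r):=\inf_{\|h\|=1}\frac{f(a+rh)}{r}=\inf_{\|x-a\|\ge r}\frac{f(x)}{\|x-a\|}.\tag{2.2}$$
This is nondecreasing in $r$. It tends to $\gamma_f(a)$ as $r\downarrow0$ and to $\gamma_f(\infty)$ as $r\to\infty$.

For a nonempty set $A\subseteq f^{-1}(0)$, define the *uniform slope*
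$$\gamma_f(A):=\inf_{r>0}\ \sup_{a\in A}\ \phi_f(a,r).$$
Then $\gamma_f(\{a\})=\gamma_f(a)$, and
$$\gamma_f(a)\le\gamma_f(A)\le\gamma_f(\infty)\qquad\forall a\in A.\tag{2.3}$$

**Lemma 2.1.** *Let $f\in\Gamma_0(X)$. In (ii) and (iii), let $\emptyset\ne A\subseteq f^{-1}(0)$.*

(i) *If $\gamma_f(\infty)>0$, then $S_f$ is bounded. The converse holds when $\inf f<0$.*

(ii) *If $\gamma_f(A)>0$, then $S_f=A$ is a singleton.*

(iii) *If $A$ is compact, then $\gamma_f(A)=\sup_{a\in A}\gamma_f(a)$.*

**Proof.** (i) The first assertion is clear. For the converse, let $f(z)<0$ and choose $D>0$ such that $f>0$ on the sphere $\|x-z\|=D$. By convexity, $f(x)-f(z)\ge(-f(z)/D)\|x-z\|$ whenever $\|x-z\|\ge D$.

(ii) For each $r>0$, some $a\in A$ has $\phi_f(a,r)>0$. By (2.2), $S_f\subseteq a+r\mathbb B_X$. Hence $S_f$ has diameter zero.

(iii) Let $s>\sup_A\gamma_f$ be real and let $a\in A$. There is $y\neq a$ with $f(y)<s\|y-a\|$. Put $r_a:=\|y-a\|/2$. For all $a'\in A$ near $a$ we have $f(y)<s\|y-a'\|$ and $\|y-a'\|\ge r_a$, so $\phi_f(a',r_a)<s$. A finite subcover gives $\gamma_f(A)\le s$. The reverse inequality is in (2.3). ∎

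The next estimates are known. The argument is Robinson's [13]; for bounds of type (ii), see Deng [3].

**Lemma 2.2.** *Let $g\in\Gamma_0(X)$. If $g(y)<0<g(x)<\infty$, then*
$$d(x,S_g)\le\frac{g(x)}{g(x)-g(y)}\|x-y\|.\tag{2.4}$$
*Moreover:*

(i) *if $g(y)<0$ and $S_g\subseteq y+D\mathbb B_X$ with $D>0$, then $\mathbf{Er}(g)\ge-g(y)/D$;*

(ii) *if $\gamma_g(\infty)<0$, then $\mathbf{Er}(g)\ge-\gamma_g(\infty)$.*

**Proof.** By convexity, $z:=x+\frac{g(x)}{g(x)-g(y)}(y-x)$ lies in $S_g$, which gives (2.4). Since $\|x-z\|=\frac{g(x)}{-g(y)}\|z-y\|$, we get (i). For (ii), apply (2.4) to points $y_n$ with $\|y_n\|\to\infty$ and $g(y_n)/\|y_n\|\to\gamma_g(\infty)$. ∎

The following inequality appears in the proof of [16, Theorem 3.3], and a dual version in [10, Theorem 22]. We include a proof.

**Lemma 2.3.** *If $f\in\Gamma_0(X)$ satisfies* (H), *then $\mathbf{Er}(f)\ge\tau(f)$.*

**Proof.** If $\gamma_f(a)>0$ at some boundary point $a$, then (2.1) gives $S_f=\{a\}$ and $\mathbf{Er}(f)=\gamma_f(a)=\tau(f)$. Otherwise, let $0<s<\tau(f)$, so that $\gamma_f<-s$ on $\operatorname{bdry}(S_f)$.

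Let $0<f(x)<\infty$ and $\eta\in(0,1)$. Ekeland's principle gives $a\in S_f$ with $\|x-a\|\le\|x-w\|+\eta\|w-a\|$ for all $w\in S_f$. Put $x_t:=a+t(x-a)$ for $t\in(0,1]$. Inserting $x_t$ in both norms on the right, we obtain
$$(1+\eta)\,d(x_t,S_f)\ge(1-\eta)\,t\,\|x-a\|>0.$$
Thus $a\in\operatorname{bdry}(S_f)$ and $0<f(x_t)\le tf(x)$. Choose $y$ with $f(y)<-s\|y-a\|$. By (2.4),
$$\frac{1-\eta}{1+\eta}\,d(x,S_f)\le\frac{d(x_t,S_f)}t\le f(x)\frac{\|x_t-y\|}{-f(y)}.$$
Letting $t\downarrow0$ and then $\eta\downarrow0$ gives $s\,d(x,S_f)\le f(x)$. ∎

## 3 Radius of Stability of Global Error Bounds for Convex Functions

We first specify the perturbations. As in [16], each of them leaves some zero of $f$ in place.

**Definition 3.1.** Let $f\in\Gamma_0(X)$, $\emptyset\ne A\subseteq f^{-1}(0)$ and $\varepsilon>0$. Set
$$\begin{aligned}
\mathcal L(f,A,\varepsilon)&:=\{f+\langle u^*,\cdot-a\rangle:\ a\in A,\ \|u^*\|\le\varepsilon\},\\
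\mathcal C(f,A,\varepsilon)&:=\{g\in\Gamma_0(X):\ f-\varepsilon\|\cdot-a\|\le g\le f+\varepsilon\|\cdot-a\|\ \text{ for some }a\in A\}.
\end{aligned}$$

The convex functions $g=f+p$ with $\operatorname{Lip}(p)\le\varepsilon$ that vanish somewhere on $A$ form an intermediate family. This is the family used in [16], with $A=\operatorname{bdry}(S_f)$.

The family $\mathcal C$ also covers independent perturbations of a system. Indeed, if $f=\sup_tf_t$, and the continuous convex functions $g_t$ satisfy $|g_t-f_t|\le\varepsilon\|\cdot-a\|$, then $g:=\sup_tg_t$ lies in $\mathcal C(f,\{a\},\varepsilon)$. Here $\operatorname{Lip}(g-f)$ need not be small, and no relation between the active index sets is required (compare [15, Theorem 3.2]).

The next proposition is the key step. It shows that an error bound that is uniform under linear perturbations forces the values of the conjugate on a ball to be comparable. For $f(a)=0$ and $s\in\mathbb R$, put
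$$m_a(s):=\sup_{x\in X}\big(s\|x-a\|-f(x)\big)\in[0,+\infty].$$

**Proposition 3.1.** *Let $f\in\Gamma_0(X)$, $f(a)=0$, $c>0$ and $0<\rho<\varepsilon$. Suppose that $\mathbf{Er}(g)\ge c$ for all $g\in\mathcal L(f,\{a\},\varepsilon)$. Then, for every integer $N\ge 2\rho/\min\{c/2,\varepsilon-\rho\}$,*
$$m_a(\rho)\le2^N\,m_a(-\rho).\tag{3.1}$$

**Proof.** After a translation, $a=0$, and hence $f^*\ge0$. We claim that
$$f^*(u^*+2v^*)\le2f^*(u^*+v^*)\qquad\text{whenever }\|u^*\|\le\varepsilon,\ \|v^*\|\le c/2.\tag{3.2}$$
Put $g:=f-u^*$ and $M:=g^*(v^*)=f^*(u^*+v^*)$. We may assume $M<\infty$. For $z\in S_g$,
$$2\langle v^*,z\rangle\le2\langle v^*,z\rangle-g(z)\le2\big(\langle v^*,z\rangle-g(z)\big)\le2M.$$
For $x\notin S_g$, it follows that $2\langle v^*,x\rangle\le2M+c\|x-z\|$ for every $z\in S_g$. Therefore
$$2\langle v^*,x\rangle\le2M+c\,d(x,S_g)\le2M+g(x).$$
Thus $2v^*-g\le2M$ on all of $X$, which is (3.2).

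Let $w_0^*,w_1^*\in\rho\mathbb B_{X^*}$ and $v^*:=(w_1^*-w_0^*)/N$. Then $\|v^*\|\le\min\{c/2,\varepsilon-\rho\}$. So (3.2) applies with $u^*=w_0^*+(j-1)v^*$ for $j=0,\dots,N-1$. Chaining these $N$ inequalities gives
$$f^*(w_1^*)\le2^Nf^*(w_0^*).\tag{3.3}$$

We may assume $m_0(-\rho)<\infty$. Since $f\ge-\rho\|\cdot\|-m_0(-\rho)$, the sandwich theorem provides an affine function $w_0^*+\beta$ between these two functions. Necessarily $\|w_0^*\|\le\rho$ and $\beta\ge-m_0(-\rho)$, so $f^*(w_0^*)\le m_0(-\rho)$. Finally, the supremum of $f^*$ over $\rho\mathbb B_{X^*}$ is $m_0(\rho)$. Hence (3.3) gives (3.1). ∎

We can now prove the main theorem.

**Theorem 3.1.** *Let $f\in\Gamma_0(X)$, $\emptyset\ne A\subseteq f^{-1}(0)$, and*
$$R(f,A):=\min\big\{|\gamma_f(A)|,\ |\gamma_f(\infty)|\big\}.$$

(i) *If $0<\varepsilon<R(f,A)$, then $\inf\{\mathbf{Er}(g):g\in\mathcal C(f,A,\varepsilon)\}>0$.*

(ii) *If $\varepsilon>R(f,A)$, then $\inf\{\mathbf{Er}(g):g\in\mathcal L(f,A,\varepsilon)\}=0$.*

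*Thus $R(f,A)$ is the radius of stability for every family of perturbations between $\mathcal L$ and $\mathcal C$.*

**Proof.** (i) Let $g\in\mathcal C(f,A,\varepsilon)$, with associated point $a\in A$. By (2.3), one of three cases occurs.

*Case 1: $\gamma_f(\infty)<-\varepsilon$.* Then $\gamma_g(\infty)\le\gamma_f(\infty)+\varepsilon<0$. Lemma 2.2(ii) gives $\mathbf{Er}(g)\ge|\gamma_f(\infty)|-\varepsilon$.

*Case 2: $\gamma_f(A)>\varepsilon$.* By Lemma 2.1(ii), $A=\{a\}$. By (2.1), $g(x)\ge(\gamma_f(A)-\varepsilon)\|x-a\|$ for $x\ne a$. Hence $\mathbf{Er}(g)\ge\gamma_f(A)-\varepsilon$.

*Case 3: $\gamma_f(A)<-\varepsilon$ and $\gamma_f(\infty)>\varepsilon$.* The set $A$ is bounded by Lemma 2.1(i). So there is $D>0$, independent of $a$, such that $f(x)>\varepsilon\|x-a\|$ whenever $\|x-a\|>D$. There are also $s>\varepsilon$ and $r>0$, independent of $a$, with $\phi_f(a,r)<-s$.

Choose $y$ with $\|y-a\|=r$ and $f(y)\le-sr$. Then $g(y)\le-(s-\varepsilon)r$ and $S_g\subseteq y+(D+r)\mathbb B_X$. Lemma 2.2(i) gives
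$$\mathbf{Er}(g)\ge\frac{(s-\varepsilon)r}{D+r}.$$

(ii) Suppose that the infimum is positive, and fix $\rho$ with $R(f,A)<\rho<\varepsilon$. By Proposition 3.1, there is a finite $K\ge1$ such that
$$m_a(\rho)\le K\,m_a(-\rho)\qquad\forall a\in A.\tag{3.4}$$

Assume first that $|\gamma_f(\infty)|<\rho$. Since $\gamma_f(\infty)<\rho$, we have $m_a(\rho)=\infty$. Since $\gamma_f(\infty)>-\rho$ and $f$ is bounded below on bounded sets, we have $m_a(-\rho)<\infty$. This contradicts (3.4).

Hence $|\gamma_f(A)|<\rho$. Choose $r_0>0$ and a real $s<\rho$ with $\sup_{a\in A}\phi_f(a,r_0)<s$. Set
$$\kappa:=\frac{(\rho-s)r_0}{4K},\qquad\lambda:=\min\Big\{\frac13,\frac{\kappa}{\rho r_0}\Big\},\qquad r:=\frac{\lambda r_0}2.$$
We show that $\phi_f(a,r)\le-\rho$ for every $a\in A$. This gives $\gamma_f(A)\le-\rho$, a contradiction.

Fix $a\in A$, and choose $y$ with $\|y-a\|=r_0$ and $f(y)\le sr_0$. Then $m_a(\rho)\ge(\rho-s)r_0$, so $m_a(-\rho)\ge4\kappa$ by (3.4). Hence some $x$ satisfies
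$$f(x)+\rho\|x-a\|\le-3\kappa.$$
If $\|x-a\|\ge r$, then (2.2) gives $\phi_f(a,r)\le-\rho$.

If $\|x-a\|<r$, put $x_t:=(1-t)x+ty$. Then $\|x_\lambda-a\|\ge\lambda r_0-r=r$, so $\|x_t-a\|=r$ for some $t\in(0,\lambda]$. For this $t$,
$$f(x_t)\le-3(1-t)\kappa+t\rho r_0\le-\kappa\le-\rho r.$$
Again $\phi_f(a,r)\le-\rho$. ∎

We now return to the setting of [16]. Under (H), write
$$R(f):=R(f,\operatorname{bdry}(S_f)),\qquad R_0(f):=\min\{\tau(f),|\gamma_f(\infty)|\}.$$

**Corollary 3.1.** *Let $f\in\Gamma_0(X)$ satisfy* (H), *and let $A=\operatorname{bdry}(S_f)$. Then $R(f)\le R_0(f)$. Equality holds if $\dim X<\infty$, and also if $\gamma_f(\infty)\le0$, in particular if $S_f$ is unbounded. Moreover, the following are equivalent:*

(a) *there are $c,\varepsilon>0$ such that $\mathbf{Er}\ge c$ on $\mathcal C(f,A,\varepsilon)$;*

(b) *there are $c,\varepsilon>0$ such that $\mathbf{Er}\ge c$ on $\mathcal L(f,A,\varepsilon)$;*

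(c) *$\tau(f)>0$ and $\gamma_f(\infty)\ne0$;*

(d) *either $\gamma_f(\infty)<0$; or $S_f$ is bounded and $\inf f<0$; or $S_f=\{a\}$ with $\gamma_f(a)>0$.*

**Proof.** If $\gamma_f(\infty)\le0$, then (2.3) gives $R(f)=R_0(f)=|\gamma_f(\infty)|$. If $\gamma_f(A)>0$, then $A=\{a\}$ and both numbers equal $\gamma_f(a)$. In the remaining case, $\gamma_f(A)\le0<\gamma_f(\infty)$, and
$$\tau(f)=-\sup_A\gamma_f\ge|\gamma_f(A)|.$$
Here $A$ is closed and bounded, so equality holds in finite dimensions by Lemma 2.1(iii).

By Theorem 3.1, each of (a) and (b) is equivalent to $R(f)>0$, and this implies (c).

Assume (c). If $\gamma_f(\infty)<0$, then (d) holds. Otherwise $S_f$ is bounded. A point $a\in A$ then has either $\gamma_f(a)<0$, whence $\inf f<0$, or $\gamma_f(a)>0$, whence $S_f=\{a\}$. So (d) holds.

Assume (d). In the first and third alternatives, $R(f)>0$ by (2.3). In the second, $\gamma_f(\infty)>0$ by Lemma 2.1(i). Take $z$ with $f(z)<0$ and put $r:=d(z,A)>0$. By (2.2), $\phi_f(a,r)\le f(z)/\operatorname{diam}(S_f)$ for all $a\in A$. Thus $\gamma_f(A)<0$ and $R(f)>0$. ∎

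The first two alternatives in (d) are Banach space counterparts of the conditions in [4, 11]. The next example shows that the uniform slope in Theorem 3.1 cannot in general be replaced by $\tau(f)$.

**Example 3.1.** Let $X=c_0$, with unit vectors $e_n$, and let $M>1$. Define
$$\psi(x):=\sup_n\big(|x_n|-1-\tfrac1n\big),\qquad f(x):=\max\{M(\|x\|-1),\psi(x)\}.$$
Since $\psi\le\|\cdot\|-1$, we have $S_f=\mathbb B_X$ and $\gamma_f(\infty)=M$. If $\|a\|=1$, then $\psi(a)<0$ because $a_n\to0$. Thus $f=M(\|\cdot\|-1)$ near $a$, and $\gamma_f(a)=-M$. So $R_0(f)=M$.

On the other hand, for $0<r\le1$ and unit vectors $a,h$,
$$f((1-r)a)\le-r,\qquad f(e_n+rh)\ge-r-\tfrac1n.$$
Hence $\sup_{\|a\|=1}\phi_f(a,r)=-1$, and $R(f)=1$.

The number $R_0(f)$ nevertheless has an exact meaning in infinite dimensions too. It is the size of perturbation at which the error bound itself can be lost.

**Theorem 3.2.** *Let $\dim X\ge2$, let $f:X\to\mathbb R$ be continuous and convex, and suppose that $A:=\operatorname{bdry}(S_f)$ is nonempty. Then*
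$$\inf\{\varepsilon>0:\ \mathbf{Er}(g)=0\text{ for some }g\in\mathcal C(f,A,\varepsilon)\}=\min\{\tau(f),|\gamma_f(\infty)|\}.$$

The proof uses two lemmas. We say that $h:X\to\mathbb R$ has *property* (P) if there are sequences $z_k\in X$ and $y_k^*\in X^*$ with
$$\sup_kh(z_k)<\infty,\qquad\|y_k^*\|\to0,\qquad\langle y_k^*,z_k\rangle=2,\qquad\sup_{j,k}\langle y_j^*,z_k\rangle<\infty.$$

**Lemma 3.1.** *Let $h$ be a continuous convex function with $h(0)=0$ and property* (P), *and let $\beta>|\gamma_h(\infty)|$. Then there is a continuous convex $g$ with $h\le g\le h+\beta\|\cdot\|$ and $\mathbf{Er}(g)=0$.*

**Proof.** Choose $\beta'\in(|\gamma_h(\infty)|,\beta)$ and $C>0$ with $h\ge-\beta'\|\cdot\|-C$. After discarding finitely many terms, $C\|y_k^*\|\le\beta-\beta'$ for all $k$. The function
$$q:=C\sup_j\big(\langle y_j^*,\cdot\rangle-1\big)$$
is convex and Lipschitz, and $q\le(\beta-\beta')\|\cdot\|-C\le h+\beta\|\cdot\|$.

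Put $g:=\max\{h,q\}$. By (P), the sequence $g(z_k)$ is bounded above. Also $0\in S_g\subseteq\{x:\langle y_k^*,x\rangle\le1\}$, so $d(z_k,S_g)\ge1/\|y_k^*\|\to\infty$. Hence $\mathbf{Er}(g)=0$. ∎

**Lemma 3.2.** *Let $\dim X\ge2$. Every continuous convex $h:X\to\mathbb R$ with $h(0)=0$ and $\gamma_h(\infty)<0$ has property* (P).

**Proof.** Choose $\alpha>0$ and $x_n\ne0$ with $\|x_n\|\to\infty$ and $h(x_n)\le-\alpha\|x_n\|$. Put $u_n:=x_n/\|x_n\|$. Let $-\zeta$ be a subgradient of $h$ at $0$. Then $\langle\zeta,u_n\rangle\ge\alpha$.

Take $v^*\in X^*$ linearly independent of $\zeta$. Along a subsequence, $\langle\zeta,u_n\rangle\to\ell\ge\alpha$ and $\langle v^*,u_n\rangle\to\ell'$. The functional $\xi:=v^*-(\ell'/\ell)\zeta$ is nonzero, and $\langle\xi,u_n\rangle\to0$.

For $w\in X$ and $M>0$, let $w_n:=(1-M/\|x_n\|)w+Mu_n$. For large $n$ this is a convex combination of $w$ and $x_n$, and
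$$\limsup_nh(w_n)\le h(w)-\alpha M,\qquad\langle\xi,w_n\rangle\to\langle\xi,w\rangle,\qquad\langle\zeta,w_n\rangle\to\langle\zeta,w\rangle+M\ell.$$
Given $k\ge1$, choose $w$ with $\langle\xi,w\rangle=k+\frac12$, then $M$ large, then $n$ large. This gives $z_k\in S_h$ such that $s_k:=\langle\xi,z_k\rangle\in(k,k+1)$ and $t_k:=\langle\zeta,z_k\rangle$ is as large as we wish. We may therefore arrange that
$$t_1\ge s_1,\qquad t_{k+1}/s_{k+1}\ge3t_k/s_k\quad(k\ge1).$$

Put $y_j^*:=3\xi/s_j-\zeta/t_j$. Then $\|y_j^*\|\to0$, and
$$\langle y_j^*,z_k\rangle=\frac{3s_k}{s_j}-\frac{t_k}{t_j}.$$
This equals $2$ for $k=j$, is at most $3$ for $k<j$, and is at most $0$ for $k>j$. ∎

**Proof of Theorem 3.2.** Let $0<\varepsilon<R_0(f)$. Each $g\in\mathcal C(f,A,\varepsilon)$ belongs to $\mathcal C(f,\{a\},\varepsilon)$ for some $a\in A$. Since $R(f,\{a\})\ge R_0(f)$, Theorem 3.1(i) gives $\mathbf{Er}(g)>0$.

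Now let $\varepsilon>R_0(f)$. We construct $g\in\mathcal C(f,A,\varepsilon)$ with $\mathbf{Er}(g)=0$.

*Case 1: $\gamma_f(\infty)>0$.* Since $S_f$ is bounded, $\mathbf{Er}(f)\le\gamma_f(\infty)$. Lemma 2.3 then gives $R_0(f)=\tau(f)$. After a translation, $0\in A$ and $|\gamma_f(0)|<\varepsilon$. Define $\beta<\varepsilon$ and $h$ as follows.

- If $\gamma_f(0)\le0$, put $\beta:=|\gamma_f(0)|$ and $h:=f+\beta\|\cdot\|$.
- If $\gamma_f(0)>0$, then $f\ge0$. Choose a unit vector $e$ with $\beta:=d^+f(0,e)<\varepsilon$, and $e^*$ with $\|e^*\|=\langle e^*,e\rangle=1$. Put $h:=[f-\beta e^*]_+$.

In both cases $h$ is convex, $h\ge0=h(0)$, $\gamma_h(0)=0$ and $|h-f|\le\beta\|\cdot\|$. Let
$$g(x):=h(x)+(\varepsilon-\beta)\big(\sqrt{1+\|x\|^2}-1\big).$$
Then $g\in\mathcal C(f,A,\varepsilon)$, $S_g=\{0\}$ and $d^+g(0,\cdot)=d^+h(0,\cdot)$. By (2.1), $\mathbf{Er}(g)=\gamma_g(0)=0$.

In the remaining cases, $R_0(f)=|\gamma_f(\infty)|$ by (2.3). We translate so that $0\in A$.

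*Case 2: $\gamma_f(\infty)<0$.* Apply Lemmas 3.2 and 3.1 with $h=f$ and $\beta=\varepsilon$.

*Case 3: $\gamma_f(\infty)=0$.* By Lemma 2.1(i) applied to $f-1$, there are $x_n\ne0$ with $f(x_n)\le1$ and $\|x_n\|\to\infty$. Put $u_n:=x_n/\|x_n\|$.

Suppose that $(u_n)$ is not weakly null. Then there are $\alpha>0$ and $v^*$ with $\|v^*\|=\varepsilon/3$ such that $\langle v^*,u_n\rangle\ge\alpha$ along a subsequence. The function $h:=f-v^*$ satisfies $-\varepsilon/3\le\gamma_h(\infty)\le-\alpha$. Lemmas 3.2 and 3.1, with $\beta=2\varepsilon/3$, give the required $g$.

Suppose that $(u_n)$ is weakly null. Pass to a subsequence having bounded biorthogonal functionals $u_k^*$. Then $z_k:=x_k$ and $y_k^*:=2u_k^*/\|x_k\|$ show that $f$ has property (P). Apply Lemma 3.1 with $h=f$ and $\beta=\varepsilon$. ∎

**Corollary 3.2.** *Under the assumptions of Theorem 3.2, statements* (a)–(d) *of Corollary 3.1 are also equivalent to:*

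(e) *there is $\varepsilon>0$ such that every $g\in\mathcal C(f,A,\varepsilon)$ has a global error bound, with a constant that may depend on $g$.*

**Proof.** By Theorem 3.2, (e) means $R_0(f)>0$, which is (c). ∎

**Remark 3.1.** Theorem 3.2 fails on $\mathbb R$. For $f(x)=e^x-1$ we have $R_0(f)=0$. But for $\varepsilon<1$, each $g\in\mathcal C(f,\{0\},\varepsilon)$ takes a negative value and $S_g$ has one or two boundary points, so $\mathbf{Er}(g)>0$ by Lemma 2.3. Nor can $\mathcal C$ be replaced by $\mathcal L$ in that theorem: for a real-valued polyhedral $f$ on $\mathbb R^n$, every member of $\mathcal L$ has a global error bound by Hoffman's theorem.

We turn to the question in [16, Remark 3.2]. By Corollary 3.1, the only obstruction that the condition $\tau(f)>0$ misses lies at infinity. This suggests controlling perturbations by a positive continuous function, as in the Whitney topology.

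Let $\Delta$ be the set of continuous functions $\delta:X\to(0,\infty)$. For $\varepsilon>0$ and $\delta\in\Delta$, put
$$\mathcal W(f,\varepsilon,\delta):=\{f+p:\ p:X\to\mathbb R,\ \operatorname{Lip}(p)\le\varepsilon,\ |p|\le\delta,\ S_{f+p}\ne\emptyset\}.$$
Members of this family need not be convex, and need not share a zero with $f$.

**Theorem 3.3.** *Let $f\in\Gamma_0(X)$ satisfy* (H). *Then, for every $\varepsilon>0$,*
$$\sup_{\delta\in\Delta}\ \inf\{\mathbf{Er}(g):g\in\mathcal W(f,\varepsilon,\delta)\}=[\tau(f)-\varepsilon]_+.$$
*In particular, $\tau(f)>0$ if and only if there are $c,\varepsilon>0$ and $\delta\in\Delta$ such that $\mathbf{Er}\ge c$ on $\mathcal W(f,\varepsilon,\delta)$.*

**Proof.** *Lower bound.* We may assume $\tau(f)>\varepsilon$. Fix $s\in(\varepsilon,\tau(f))$, and let
$$Z:=\{x\in\operatorname{dom}f:\gamma_f(x)\ge-s\}=\{x: f(x)\le f(y)+s\|x-y\|\ \ \forall y\in X\}.$$
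This set is closed, and $f$ is $s$-Lipschitz on it. Also $Z\subseteq S_f$. Indeed, if $f(x)>0$, then Lemma 2.3 gives $y\in S_f$ with $f(x)>s\|x-y\|$, so $x\notin Z$.

We first find $\delta\in\Delta$ such that
$$Z\subseteq S_g\qquad\forall g\in\mathcal W(f,\varepsilon,\delta).\tag{3.5}$$
If $Z=\emptyset$, any $\delta$ will do. The same is true if $\gamma_f(a)>0$ at a boundary point $a$. In that case $S_f=\{a\}$ and $\gamma_f(a)>\varepsilon$, so $a$ minimizes each such $g$ and hence lies in $S_g$.

Otherwise, $Z\neq\emptyset$ and $\gamma_f<-s$ on $\operatorname{bdry}(S_f)$. Then $Z\subseteq\operatorname{int}(S_f)$ and $\inf f<0$, so $f<0$ on $Z$ by convexity. Put
$$\delta(x):=\inf_{z\in Z}\big(s\|x-z\|-f(z)\big).$$
This function is Lipschitz, equals $-f$ on $Z$, and is at least $s\,d(\cdot,Z)$. Thus $\delta\in\Delta$, and (3.5) holds.

Let $g\in\mathcal W(f,\varepsilon,\delta)$, and suppose that $0<g(x)<(s-\varepsilon)d(x,S_g)$ for some $x$. Apply Ekeland's principle to $[g]_+$ with $k=s-\varepsilon$. It gives a minimizer $y\in\operatorname{dom}f$ of $[g]_++(s-\varepsilon)\|\cdot-y\|$ with $\|y-x\|<d(x,S_g)$. Then $y\notin S_g$, so $[g]_+=g$ near $y$. Consequently,
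$$f(w)\ge f(y)-s\|w-y\|\qquad\text{for all $w$ near }y.$$
This gives $y\in Z$, contradicting (3.5). Hence $\mathbf{Er}(g)\ge s-\varepsilon$. Now let $s\uparrow\tau(f)$.

*Upper bound.* Fix $\delta\in\Delta$ and a boundary point $a$ with $\sigma:=|\gamma_f(a)|<\infty$. We may assume $a=0$. Take $k<\sigma$ with $|k|\le\varepsilon$, and with $k>0$ if $\sigma>0$. It suffices to prove
$$\inf\{\mathbf{Er}(g):g\in\mathcal W(f,\varepsilon,\delta)\}\le\sigma-k.\tag{3.6}$$
Indeed, we can then let $k\uparrow\min\{\sigma,\varepsilon\}$ and take the infimum over $a$.

Suppose that $\gamma_f(0)=\sigma\ge0$. Put
$$\theta_r(x):=\big[\,r-\big|\|x\|-r\big|\,\big]_+,\qquad g:=f-k\theta_r.$$
Then $g(0)=0$, and $g\in\mathcal W(f,\varepsilon,\delta)$ for small $r>0$. Since $f\ge\sigma\|\cdot\|\ge\sigma\theta_r$, we have $g(x)>0$ for $0<\|x\|<2r$. So $d(x,S_g)=r$ whenever $\|x\|=r$, and $\mathbf{Er}(g)\le\phi_f(0,r)-k$. Letting $r\downarrow0$ gives (3.6).

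Suppose that $\gamma_f(0)=-\sigma<0$. Fix $z$ with $f(z)<0$, and put
$$p(x):=\big[\,\sigma r-k\big|\|x\|-r\big|\,\big]_+,\qquad g:=f+p.$$
The function $p$ is $k$-Lipschitz, is bounded by $\sigma r$, and vanishes for $\|x\|\ge(1+\sigma/k)r$. For small $r$ we therefore have $|p|\le\delta$ and $p(z)=0$, so $g\in\mathcal W(f,\varepsilon,\delta)$. For $\|x\|<r$,
$$g(x)\ge(\sigma-k)(r-\|x\|)>0.$$
Thus $d(0,S_g)\ge r$, while $g(0)=(\sigma-k)r$. This proves (3.6). ∎

**Remark 3.2.** Nonconvex members of $\mathcal W$ are needed for the necessity of $\tau(f)>0$. On $\mathbb R^2$, take $f(x)=[x_1]_+$ and $\delta(x)=e^{-\|x\|}$. Then $\tau(f)=0$ and $\mathbf{Er}(f)=1$. A convex $g$ with $|g-f|\le\delta$ is bounded, hence constant, on each vertical line, and so equals $f$.

## 4 Application to Hoffman's Constants for Semi-infinite Linear Systems

Let $T$ be a nonempty compact metric space, and let $a^*:T\to X^*$ and $b:T\to\mathbb R$ be norm-continuous. Consider the system
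$$\langle a^*(t),x\rangle\le b(t)\qquad\forall t\in T.\tag{4.1}$$
Put $f(x):=\max_{t\in T}(\langle a^*(t),x\rangle-b(t))$. Following [16], we call $\mathbf{Er}(f)$ the *Hoffman constant* of (4.1). Assume that $A:=\operatorname{bdry}(S_f)$ is nonempty. Let $J(x)$ be the set of indices at which the maximum defining $f(x)$ is attained, and set
$$\mathcal J:=\{J(x):x\in A\},\qquad\nu(J):=\inf_{\|h\|=1}\max_{t\in J}\langle a^*(t),h\rangle.$$

By an *$\varepsilon$-perturbation* of (4.1) we mean a system
$$\langle a^*(t)+u^*(t),x\rangle\le b(t)+\langle u^*(t),\bar x\rangle\qquad\forall t\in T,\tag{4.2}$$
where $\bar x\in A$ and $u^*:T\to\varepsilon\mathbb B_{X^*}$ is continuous. The perturbations in [16] are those with $u^*$ constant.

**Theorem 4.1.** *Let*
$$\rho_H:=\inf\{|\nu(J)|:J\in\mathcal J\cup\{T\}\}.$$

(i) *If $0<\varepsilon<\rho_H$, then the Hoffman constants of all $\varepsilon$-perturbations are bounded away from zero.*

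(ii) *If $\varepsilon>\rho_H$, then their infimum is zero, even over constant maps $u^*$.*

*If $\dim X=\infty$ or $S_f$ is unbounded, then $\rho_H=|\nu(T)|$.*

**Proof.** The standard formula for the directional derivative of a maximum over a compact set gives $d^+f(x,h)=\max_{t\in J(x)}\langle a^*(t),h\rangle$. Hence $\gamma_f(x)=\nu(J(x))$. Since $b$ is bounded, $\gamma_f(\infty)=\nu(T)$. Therefore $\rho_H=R_0(f)$.

Suppose that $\dim X=\infty$, and let $\eta>0$. The compact set $a^*(T)$ has a finite $\eta$-net, and some unit vector is annihilated by every member of this net. So $\nu(T)\le\eta$, and hence $\gamma_f(\infty)\le0$.

Corollary 3.1 now gives $R(f)=\rho_H$ in every dimension. The maximum function of (4.2) belongs to $\mathcal C(f,A,\varepsilon)$, and constant maps $u^*$ produce exactly $\mathcal L(f,A,\varepsilon)$. So (i) and (ii) follow from Theorem 3.1. The last assertion follows from (2.3), because $\gamma_f(\infty)\le0$ in both cases. ∎

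The first example makes a qualitative conclusion of [16] exact.

**Example 4.1.** In the Euclidean plane, consider the system from [16, Section 4]:
$$x_1+x_2\le1,\qquad-2x_1+x_2\le2,\qquad x_1-2x_2\le2.$$
The values of $\nu$ on $\{1\},\{2\},\{3\}$ are $-\sqrt2,-\sqrt5,-\sqrt5$. On $\{1,2\},\{1,3\},\{2,3\}$ they are $-1,-1,-\sqrt2/2$. Also $\nu(T)=\sqrt2/2$. The radius of stability is therefore exactly $\sqrt2/2$, whether the three rows are perturbed together or independently.

The second example shows that the index set $T$ cannot be omitted from the formula for $\rho_H$.

**Example 4.2.** In the Euclidean plane, consider $x_1\le1$ and $-x_1\le1$. Here $\mathcal J=\{\{1\},\{2\}\}$ and $|\nu(J)|=1$ for both sets, but $\nu(T)=0$.

Take $\bar x=(1,0)$ and $u^*\equiv(0,\eta)$ with $\eta>0$. The perturbed maximum function is $g(x)=|x_1|-1+\eta x_2$. At $z=(0,2/\eta)$ we have $g(z)=1$ and $d(z,S_g)\ge1/\eta$. Hence $\mathbf{Er}(g)\le\eta$.

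Thus the condition $\inf_{J\in\mathcal J}|\nu(J)|>0$, given as the criterion in [16, Section 4], is not sufficient by itself. By Theorem 4.1, it becomes necessary and sufficient once $\nu(T)\ne0$ is added.
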